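# Demand Response Using Bounded-Elasticity Supply Function Bidding: The Minimax Price Markup under Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which supply functions a utility company should accept as bids when it covers an uncertain supply deficit at a single clearing price. Suppose that marginal costs are strictly increasing with elasticity at most $\beta$, and that no customer's efficient share of the deficit ever exceeds $1/n$, for an integer $n>1+\beta$. If bids must obey the same elasticity bounds as the costs, then a mixed equilibrium exists. In every equilibrium with bounded prices, the price and the total cost are within a factor $(n-1)/(n-1-\beta)$ of their competitive values. This holds state by state, for any finite joint distribution of the deficit, the costs and the signals in which customers know their own costs. We then show that no set of admissible bids, common to all customers, guarantees both the existence of an equilibrium and a smaller factor for the price in all equilibria. If $n\ge\beta+2$ and bids have no capacity limits, the same is true of the expected payment. In particular, for quadratic costs, linear supply function bidding has the smallest worst-case price markup of all bid formats.**

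***Index Terms*— Demand response, Supply function bidding, Bid format, Bayes–Nash equilibrium, Market power, Efficiency loss.**

## I. Introduction

A utility company that relies on wind and solar generation often has to collect demand response bids before it knows how much load must be shed. Supply function bidding suits this situation, because a single bid specifies a quantity for every price [2], [3]. The same freedom creates market power. With unrestricted bids, customers can support very high prices by submitting steep curves [4]. The utility company therefore has to choose a *bid format*, that is, a set of curves that it will accept.

Two scalar formats have received most of the attention. Johari and Tsitsiklis [5] use the curves $q=d-w/p$, where $d$ is the demand and negative quantities are allowed. With $N>2$ suppliers, they bound both the price markup and the efficiency loss by $1+1/(N-2)$. Their analysis has been extended to capacity limits [6] and to networks [7], [8]. Li, Chen and Dahleh [1] use the linear curves $q=bp$. They show that the equilibrium bids do not depend on the deficit when costs are quadratic, but that a bound on the efficiency loss needs an assumption on market shares. Bids proportional to marginal cost are studied in [9]. These bounds concern one given format with known demand and commonly known costs. They leave open which format is best under the uncertainty that motivates supply function bidding.

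In this paper we answer that question for the worst-case price. Specifically, we assume that marginal costs have elasticity between $\alpha$ and $\beta$, and that no customer sheds more than a fraction $1/n$ of the deficit at the competitive equilibrium. The deficit, the costs and the private signals may have any finite joint distribution in which each customer knows its own cost. A format is any set of nondecreasing curves with nonnegative quantities, offered to all customers. For $n>1+\beta$, let

$$\mu:=\frac{n-1}{n-1-\beta}. \tag{1}$$

We obtain the following results.

- Suppose that bids must satisfy the same elasticity bounds as marginal costs. Then an equilibrium exists. In every equilibrium with bounded prices, the price and the total cost are almost surely within a factor $\mu$ of their competitive values.
- Every format either lacks such an equilibrium in some market, or has equilibria whose price ratio approaches or exceeds $\mu$. If $\alpha<n-1\le\beta$, no format guarantees a finite ratio.
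- If $n\ge\beta+2$, the factor $\mu$ is also optimal for the expected payment among formats without capacity limits.
- Suppose that a format guarantees a finite price ratio and accepts every fraction of an admissible bid. Then, without a bound on market shares, its efficiency loss is unbounded.

The number $\mu$ is familiar as the markup of a symmetric equilibrium with power costs. For $\beta=1$ it appears in [1, Corollary 4]. What is new is that one format enforces it under all the information structures above, and that no format improves on it.

The closest earlier optimality theorem that we know is [10]. It shows that proportional allocation has the best worst-case efficiency among smooth scalar market-clearing mechanisms with concave payoffs, under complete information. Our lower bounds assume no smoothness, concavity or finite parameterization. Supply function competition with private costs has been solved in a linear-Gaussian model [11]. When traders are unsure of their own payoffs, the information structure can produce any degree of market power [12]. Price of anarchy methods bound expected welfare, both in finite auctions [13] and in large markets with random supply [14], whereas our upper bound holds in each state. High-price equilibria can also be weakened by adjusting the traded quantity, by discretizing bids or by changing the rationing rule [15]–[17]. The idea of removing bad equilibria by restricting messages is developed in [18].

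The paper is organized as follows. Section II gives the model. Section III analyzes bounded-elasticity bidding. Section IV proves the lower bounds on prices and payments, and Section V treats the efficiency loss. Section VI specializes the results to quadratic costs.

## II. System Model: Choosing the Bid Format

### A. Bids and market clearing

We describe a supply function by its inverse. A *bid* is a nondecreasing, right-continuous function $P:[0,\infty)\to[0,\infty]$, where $P(q)$ is the price asked for shedding load beyond $q$. Infinite values express a capacity limit. A *format* $\mathcal L$ is a set of bids. It is the same for all customers and is fixed before the market is known. A customer may always abstain by submitting $P\equiv\infty$.

Given bids $(P_i)$, an allocation $q\ge0$ and a price $p\in[0,\infty)$ *clear* the deficit $d>0$ if

$$\sum_i q_i=d,\qquad p\le P_i(q_i),\qquad P_i(x)\le p\ \text{ for } 0\le x<q_i \tag{2}$$

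for every $i$. The utility company uses the highest clearing price and breaks ties in the allocation by any fixed measurable rule. For continuous bids the clearing price is unique. If there is no highest clearing price, the bids are rejected, everyone receives zero, and we write $p=\infty$.

Customer $i$ has cost $C_i(q)=\int_0^q c_i(x)\,dx$ and net revenue $pq_i-C_i(q_i)$. Fix $0\le\alpha\le\beta$ with $\beta>0$. Let $\mathcal F=\mathcal F_{\alpha,\beta}$ be the set of continuous functions $f:[0,\infty)\to[0,\infty)$ that are positive on $(0,\infty)$ and satisfy

$$t^\alpha f(q)\le f(tq)\le t^\beta f(q),\qquad q>0,\ t\ge1. \tag{3}$$

This set is closed under positive linear combinations, pointwise minima and pointwise maxima. We assume throughout that *each marginal cost $c_i$ is strictly increasing and belongs to $\mathcal F$*. For example, $\mathcal F_{1,1}$ describes quadratic costs, and $\mathcal F_{0,1}$ contains all increasing affine marginal costs.

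The *competitive equilibrium* $(\bar q,\bar p)$ is the outcome of the bids $P_i=c_i$. It minimizes the total cost, and we denote the minimum by $\bar C$.

### B. Markets and equilibria

A *market* consists of finitely many customers and finitely many states, each with positive probability. A state specifies the deficit, the cost functions and a signal for each customer. A customer's signal determines its own cost function, and there is no other restriction. A strategy assigns to each signal a probability distribution over the admissible bids. Customers randomize independently.

**Definition 1** *An equilibrium is a strategy profile under which the price is essentially bounded and no customer can increase its expected net revenue by changing its strategy.*

Boundedness is automatic for a pure profile that clears in every state. Since customers can abstain, the expected payment in an equilibrium is at least the expected total cost.

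For an integer $n\ge2$, let $\mathcal M_n$ be the set of markets, with any number of customers, in which $\bar q_i\le d/n$ for all customers and states. In these markets

$$c_i(d/n)\ge\bar p\qquad\text{for all } i. \tag{4}$$

**Definition 2** *The price ratio and the payment ratio of a format are*

$$\Pi_n(\mathcal L)=\sup\ \operatorname{ess\,sup}\frac{p}{\bar p},\qquad \Gamma_n(\mathcal L)=\sup\ \frac{\mathbb E[pd]}{\mathbb E[\bar pd]},$$

*where the suprema are over all markets in $\mathcal M_n$ and all their equilibria. Both are infinite if some market in $\mathcal M_n$ has no equilibrium.*

### C. Why two ratios?

The price ratio extends the markup measure of [1], [5] to every state, including rare ones. The payment ratio is more lenient, since $\Gamma_n\le\Pi_n$. It allows a format to overpay in some states and underpay in others. We prove the upper bound for the stricter measure and lower bounds for both.

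## III. Demand Response with Bounded-Elasticity Bids

In this section $n>1+\beta$, and the format is $\mathcal F$ itself.

### A. The response of one customer

Fix a state, a customer $i$ and the bids of its rivals. Write $c=c_i$ and $C=C_i$. For $0\le x<d$, let $\phi(x)$ be the price at which the rivals alone clear $d-x$, and let $\phi(d)=\min_{j\ne i}P_j(0)$. If all rivals abstain, let $\phi\equiv\infty$.

Suppose that a quantity $x$ and a price $p$ satisfy the inequalities in (2) for customer $i$. They extend to a clearing outcome exactly when either $x<d$ and $p=\phi(x)$, or $x=d$ and $p\le\phi(d)$.

**Lemma 1** *Suppose that some rival does not abstain.*

1) *The function $\phi$ is nonincreasing on $[0,d]$ and continuous on $[0,d)$, and*
$$\phi(x)\le\Big(\frac{d-x}{d-y}\Big)^\beta\phi(y),\qquad 0\le x\le y<d. \tag{5}$$
2) *If $\bar q_i\le d/n$ and $P_j\le Mc_j$ for all $j\ne i$, then $\phi(d/n)\le M\bar p$.*

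*Proof:* Let $x<y<d$, and let $q$ and $q'$ be allocations among the rivals that clear $d-x$ and $d-y$. Some rival has $q_j>q_j'$, so $\phi(x)=P_j(q_j)\ge P_j(q_j')\ge\phi(y)$. Also $\phi(x)\ge P_j(0)\ge\phi(d)$.

Put $t=(d-x)/(d-y)$. Some rival $k$ has $q_k'>0$ and $q_k\le tq_k'$. Hence $\phi(x)\le P_k(tq_k')\le t^\beta\phi(y)$. This proves (5), and continuity follows.

For part 2), note that $d-d/n\le\sum_{j\ne i}\bar q_j$. When the rivals clear $d-d/n$, some rival with $\bar q_j>0$ therefore sheds at most $\bar q_j$. The price is at most $Mc_j(\bar q_j)=M\bar p$. ■

For $\lambda>1$, define $\tau=\tau(\lambda)\in(0,1)$ by

$$\frac{\beta\tau}{1-\tau}=1-\frac1\lambda. \tag{6}$$

The function $\tau$ is continuous and strictly increasing, and $\tau(\mu)=1/n$. We study the deviation that clips a bid $P$ to

$$Q=\max\{c,\min\{P,\lambda c\}\}. \tag{7}$$

This bid belongs to $\mathcal F$, and the customer can compute it from its own cost alone.

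**Lemma 2** *Let $(q,p)$ clear when customer $i$ bids $P$, and suppose that*

$$\min\{p,\phi(\tau d)\}\le\lambda c(\tau d). \tag{8}$$

*Then some clearing outcome for the bid $Q$ gives customer $i$ at least the same net revenue. It gives strictly more unless*

$$p\le\lambda c(q_i),\qquad\text{and}\qquad c(q_i)\le p\ \text{ if } q_i>0. \tag{9}$$

*Proof:* If (9) holds, then $(q,p)$ still clears. Indeed, $Q(q_i)=p$ if $q_i>0$, and $Q(0)\ge p$ if $q_i=0$. Two cases remain.

*Case 1: $q_i>0$ and $p<c(q_i)$.* Let $y$ and $p'$ be the customer's quantity and the price when it bids $c$. If $y>q_i$, then $p=\phi(q_i)\ge\phi(y)\ge p'=c(y)>p$, which is impossible. If $y=q_i$, then $p'=c(q_i)>p$. If $y<q_i$, then $p'=\phi(y)\ge\phi(q_i)\ge p$.

This outcome also clears for $Q$. If $y>0$, then $P(y)\le p\le p'=c(y)$, so $Q(y)=p'$. If $y=0$, then $Q(0)\ge c(0)\ge p'$. Since $y$ is the unique maximizer of $p'x-C(x)$,

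$$p'y-C(y)\ge p'q_i-C(q_i)\ge pq_i-C(q_i),$$

and at least one inequality is strict.

*Case 2: $p>\lambda c(q_i)$.* If $q_i\ge\tau d$, then $p\le\phi(\tau d)$, and (8) gives $p\le\lambda c(q_i)$, a contradiction. Hence $q_i<\tau d$ and $p=\phi(q_i)\ge\phi(\tau d)$. Now (8) gives $\phi(\tau d)\le\lambda c(\tau d)$. By continuity there is $y\in(q_i,\tau d]$ with

$$p':=\phi(y)=\lambda c(y).$$

Since $P(y)\ge p\ge p'$, we have $Q(y)=p'$. Thus $(y,p')$ extends to a clearing outcome for $Q$.

Let $g(x)=p'x\big(\frac{d-x}{d-y}\big)^\beta$. Then $g(y)=p'y$, and $g(q_i)\ge pq_i$ by (5). For $x<y\le\tau d$, (6) gives

$$g'(x)=p'\Big(\frac{d-x}{d-y}\Big)^\beta\Big(1-\frac{\beta x}{d-x}\Big)\ge\frac{p'}{\lambda}=c(y)>c(x).$$

Integrating from $q_i$ to $y$ yields $p'y-C(y)>pq_i-C(q_i)$. ■

When $\alpha=0$, bids can have flat parts and ties can occur. The next lemma shows that a customer can win them at a vanishing cost. For a bid $Q$, let $\hat u(Q)$ be the customer's largest net revenue over all clearing outcomes.

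**Lemma 3** *Let $Q\in\mathcal F$ and $Q\ge c$. Then $\hat u(Q)$ is attained only at the customer's largest clearing quantity. Under any tie-breaking, the net revenue of the bid $Q^k=(1-\frac1k)Q+\frac1kc$ tends to $\hat u(Q)$ as $k\to\infty$.*

*Proof:* Let $p$ be the clearing price for $Q$, and let $x^+$ be the largest clearing quantity. If $x^+>0$, then $c(x^+)\le Q(x^+)=p$, so $px-C(x)$ is strictly increasing on $[0,x^+]$. This proves the first claim.

Let $(x^k,p^k)$ be a clearing quantity and price for $Q^k$, which is strictly increasing. If $x^k<x^+$, then

$$p\le\phi(x^+)\le\phi(x^k)=p^k\le Q^k(x^k)<Q^k(x^+)\le p,$$

a contradiction. So $x^k\ge x^+$. The outcomes are bounded, and each of their limit points clears for $Q$. Hence $x^k\to x^+$ and $p^k\to p$. ■

### B. Characterization of the equilibria

**Theorem 1** *Let $n>1+\beta$. Consider a market in $\mathcal M_n$ and any equilibrium under the format $\mathcal F$. With probability one:*

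1) *$p\le\mu c_i(q_i)$ for every $i$, and $c_i(q_i)\le p$ whenever $q_i>0$;*
2) *$\bar p\le p\le\mu\bar p$;*
3) *the total cost $C^*=\sum_iC_i(q_i)$ is at most $\mu\bar C$. If $\alpha>0$, then*
$$C^*\le\Big[1+(\mu-1)\big(1-\mu^{-(1+\beta)/\alpha}\big)\Big]\bar C. \tag{10}$$

*Proof:* Let $M=\operatorname{ess\,sup}p/\bar p$, which is finite. We choose $\lambda$ so that

$$\lambda c_i(\tau(\lambda)d)\ge M\bar p\qquad\text{for all customers and states.} \tag{11}$$

If $M\le\mu$, take $\lambda=\mu$ and use (4). If $M>\mu$, then $\tau(M)>1/n$, so (11) holds strictly at $\lambda=M$. There are finitely many customers and states, so we can take $\lambda\in(\mu,M)$.

By (11), condition (8) holds almost surely. Let customer $i$ draw its equilibrium bid, clip it to $Q$ as in (7), and submit $Q^k$. The net revenue lies between $0$ and $\lambda dc_i(d)$. By Lemma 3 and bounded convergence, its expectation tends to $\mathbb E[\hat u(Q)]$. Hence $\mathbb E[\hat u(Q)]$ is at most the equilibrium expected net revenue.

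By Lemma 2, however, $\hat u(Q)$ is almost surely at least the realized equilibrium net revenue, and strictly larger when (9) fails. Thus (9) holds almost surely for every customer.

Some customer has $\bar q_i>0$ and $q_i\le\bar q_i$. For this customer, (9) gives $p\le\lambda c_i(\bar q_i)=\lambda\bar p$. Therefore $M\le\lambda$, which excludes the case $M>\mu$. So $\lambda=\mu$, and we obtain part 1) and the upper bound in part 2). Some customer also has $q_i>0$ and $q_i\ge\bar q_i$, which gives $p\ge c_i(q_i)\ge\bar p$.

For part 3), let $U=\{i:q_i<\bar q_i\}$ and

$$\Delta=\sum_{i\in U}(\bar q_i-q_i),\qquad T=\sum_{i\in U}\big[C_i(\bar q_i)-C_i(q_i)\big].$$

By part 1), $T\ge p\Delta/\mu$, and the other customers incur an extra cost of at most $p\Delta$. Hence

$$C^*-\bar C\le(\mu-1)T\le(\mu-1)\bar C.$$

Now let $\alpha>0$ and $i\in U$. We have $c_i(q_i)\ge\bar p/\mu=c_i(\bar q_i)/\mu$, so (3) gives $q_i\ge\mu^{-1/\alpha}\bar q_i$. It also gives $C_i(tq)\ge t^{1+\beta}C_i(q)$ for $t\le1$. Thus $T\le(1-\mu^{-(1+\beta)/\alpha})\bar C$, which proves (10). ■

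The theorem protects every state, however unlikely. The reason is that a deviation aimed at the largest markup loses nothing in any other state. Part 1) also implies that no customer ever has a negative net revenue. For fixed $\alpha>0$ and $\beta$, the factor in (10) is $1+O(1/n^2)$.

**Theorem 2** *Let $n>1+\beta$. Under the format $\mathcal F$, every market in $\mathcal M_n$ has a possibly mixed equilibrium in which all bids satisfy $c_i\le P_i\le\mu c_i$. Consequently $\Gamma_n(\mathcal F)\le\Pi_n(\mathcal F)\le\mu$.*

The proof is in the Appendix.

**Remark 1** *For $\alpha>0$, the bound can also be reached by iterated reasoning in the spirit of [19], without a common prior. Suppose that a customer is sure that its rivals bid at most $Mc_j$, where $M>\mu$. Let $\lambda\in(\mu,M)$ solve $\lambda(n\tau(\lambda))^\alpha=M$. Then Lemma 1, (3) and (4) imply (8). Whatever else it believes, the customer loses nothing by clipping its bid at $\lambda c_i$. The iterates of $M\mapsto\lambda$ decrease to $\mu$.*

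## IV. Lower Bounds for Arbitrary Formats

A format that copes with a wide range of deficits must contain a curve that is somewhere about as steep as the costs. Customers can also use this curve when the deficit is known. The curve may be very irregular, so we need to locate a deficit at which using it is an exact equilibrium. We do so by touching the curve from above with a smooth function, a standard comparison device in analysis.

### A. Equilibria generated by a single bid

Let $s_1,\dots,s_m$ be positive shares that sum to one, with $m\ge2$, and let $\hat s=\max_is_i$. Let $\psi$ be continuous and strictly increasing on $[0,1/(1-\hat s)]$ and continuously differentiable away from $0$. Assume that $\psi(0)=0$, $\psi(1)=1$ and $\gamma:=\psi'(1)>0$. Define

$$\ell_i=\frac{\gamma s_i}{1-s_i},\qquad h_i(t)=\Big(\frac1{1-s_i}-t\Big)\frac{\psi'(t)}{\psi(t)}.$$

**Lemma 4** *Suppose that $\ell_i<1$ and that $h_i$ is nonincreasing on $(0,1/(1-s_i)]$ for each $i$. Let $P$ be a bid and let $q^*>0$, with $p:=P(q^*)\in(0,\infty)$ and*

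$$P(tq^*)\le p\max\Big\{\psi(t),\ \min_is_i\ell_i\Big\},\qquad 0\le t\le\frac1{1-\hat s}. \tag{12}$$

*Consider a one-state market with deficit $d=q^*/\hat s$ and costs satisfying $c_i(s_id)=(1-\ell_i)p$. Then the bids $P_i(q)=P(\hat sq/s_i)$ produce the price $p$ and the quantities $s_id$, and no customer gains by deviating to any other bid.*

*Proof:* The stated outcome clears. In any other allocation some customer sheds less than $s_id$, and (12) then forces a price below $p$. So the utility company selects the stated outcome. By convexity, customer $i$ earns at least $pd\,s_i\ell_i>0$ in it.

Suppose that customer $i$ deviates and sheds $vd$. Put $t=(1-v)/(1-s_i)$. Some rival $j$ sheds at most $ts_jd$, so the price is at most $P(tq^*)$. By (12), the customer's revenue is at most $pd\max\{r(v),s_i\ell_i\}$, where $r(v)=v\psi(t)$. The second term cannot give a gain.

For the first term, $r'(v)=\psi(t)(1-h_i(t))$ and $h_i(1)=\ell_i$. If $v<s_i$, then $t>1$ and $r'(v)\ge1-\ell_i$. If $s_i<v<1$, then $t<1$ and $r'(v)\le1-\ell_i$. Hence

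$$r(v)\le s_i+(1-\ell_i)(v-s_i).$$

Convexity gives $C_i(vd)\ge C_i(s_id)+pd(1-\ell_i)(v-s_i)$. Therefore $pd\,r(v)-C_i(vd)\le ps_id-C_i(s_id)$. ■

With equal shares, all customers submit the same bid $P$, so the profile is an equilibrium of every format that contains $P$. If the customers are identical, its price ratio is $1/(1-\ell_1)$.

### B. The price ratio

**Lemma 5** *Suppose that $\Pi_n(\mathcal L)<\infty$, and let $\theta\in[\alpha,\beta]$ with $\theta>0$. There is a constant $G$ with the following property. For every $L>1$ there are $P\in\mathcal L$ and $0<x<y<z\le1$ such that $y/x\ge L$, $z/y\ge L$, and*

$$P(x)\le Gx^\theta,\qquad P(y)\ge y^\theta/G,\qquad P(z)\le Gz^\theta. \tag{13}$$

*Proof:* Let $K=\Pi_n(\mathcal L)$ and $\delta=1/(2+2\theta)$. Fix an integer $J>2nK/\delta$. Take $n$ customers with marginal cost $q^\theta$ and uninformative signals. Let the deficit be $d_k=(2nL)^{k-J}$, for $k=1,\dots,J$, with probability proportional to $d_k^{-1-\theta}$.

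In state $k$, the competitive price is $\bar p_k=(d_k/n)^\theta$ and the minimum cost is $2\delta\bar p_kd_k$. In an equilibrium the expected payment covers the expected cost, so

$$\mathbb E\sum_{k=1}^J p_k/\bar p_k\ge2\delta J.$$

Here $p_k$ is the price that the realized bids produce at the deficit $d_k$. Hence there is a bid profile with $\sum_kp_k/\bar p_k\ge2\delta J$ and with $p_k\le K\bar p_k$ for all $k$. For this profile, at least $\delta J/K>2n$ states satisfy $p_k\ge\delta\bar p_k$.

In each state some customer sheds at least $d_k/n$. One customer therefore does so in three of these states, say $k_1<k_2<k_3$. Let $P$ be its bid, and put $x=d_{k_1}/(2n)$, $y=d_{k_2}$ and $z=d_{k_3}/(2n)$. By (2), $P(x)\le p_{k_1}$, $P(y)\ge p_{k_2}$ and $P(z)\le p_{k_3}$. So (13) holds with $G=\max\{2^\theta K,\,n^\theta/\delta\}$. ■

**Lemma 6** *Under the assumptions of Lemma 5, let $s_1,\dots,s_m$ be positive shares that sum to one, with $\hat s<1/(1+\theta)$. For every $\epsilon>0$, the hypotheses of Lemma 4 hold for some $P\in\mathcal L$, $q^*$ and $\psi$ with $|\gamma-\theta|\le\epsilon$ and $q^*\le\hat s$.*

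*Proof:* We may assume that $\epsilon+\epsilon^2\le\theta$ and $\hat s<1/(1+\theta+\epsilon)$. Take $P,x,y,z$ from Lemma 5, with $L$ large, and let

$$\Phi(q)=q^\theta\big[(q/y)^\epsilon+(y/q)^\epsilon\big].$$

The function $P/\Phi$ is finite and upper semicontinuous on $[x,z]$. It attains its maximum $\kappa$ at some $q^*$, and $\kappa\ge1/(2G)$ by (13). Put $p=P(q^*)$ and $\psi(t)=\Phi(tq^*)/\Phi(q^*)$.

The elasticity of $\Phi$ is $e(q)=\theta+\epsilon\tanh(\epsilon\ln(q/y))$. Thus $\Phi$ is strictly increasing, $|\gamma-\theta|\le\epsilon$, and $\ell_i<1$. Since $qe'(q)\le\epsilon^2\le e(q)$, the function $\Phi'/\Phi=e(q)/q$ is nonincreasing. Hence each $h_i$ is nonincreasing.

It remains to check (12). From $\kappa\Phi(q^*)\le P(z)\le Gz^\theta$ we get

$$(q^*/z)^{\theta+\epsilon}\le2G^2L^{-\epsilon}.$$

For large $L$, this gives $q^*/(1-\hat s)\le z$ and $q^*\le\hat s$. If $tq^*\in[x,z]$, then $P(tq^*)\le p\psi(t)$ by the choice of $q^*$. If $tq^*<x$, then

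$$\frac{P(tq^*)}{p}\le\frac{Gx^\theta}{\kappa\Phi(x)}\le2G^2L^{-\epsilon}.$$

For large $L$ this is below $(\theta-\epsilon)\min_is_i^2$, which is at most $\min_is_i\ell_i$. ■

**Theorem 3** *If $n>1+\beta$, then*

$$\min_{\mathcal L}\Pi_n(\mathcal L)=\Pi_n(\mathcal F)=\frac{n-1}{n-1-\beta},$$

*where the minimum is over all formats. If $\alpha<n-1\le\beta$, then $\Pi_n(\mathcal L)=\infty$ for every format.*

*Proof:* Suppose that $\Pi_n(\mathcal L)<\infty$. Take $\theta\in[\alpha,\beta]$ with $0<\theta<n-1$. Apply Lemmas 6 and 4 with $n$ equal shares and identical marginal costs $aq^\theta$, choosing $a$ as Lemma 4 requires. This gives a market in $\mathcal M_n$ and an equilibrium with

$$\frac p{\bar p}=\frac{n-1}{n-1-\gamma}.$$

Letting $\epsilon\to0$ yields $\Pi_n(\mathcal L)\ge(n-1)/(n-1-\theta)$. For the first claim, take $\theta=\beta$ and use Theorem 2. For the second, let $\theta$ increase to $n-1$. ■

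The lower bound uses only markets with exactly $n$ identical customers, a commonly known cost function and deficits of at most $1$. The equilibrium that it constructs is pure and symmetric. The second claim shows that the assumption on elasticity is needed: over all convex costs, no bound on market shares gives any format a finite price ratio.

**Remark 2** *The lower bound comes from uncertainty. Consider only pure equilibria of one-state markets in $\mathcal M_n$, and use the nearly flat format $\mathcal F_{\epsilon,\epsilon}$. As in [1, Theorem 3], an equilibrium is found by clearing the deficit against the modified marginal costs $c_i(q)/(1-\epsilon q/(d-q))$. The first-order condition of a customer with $\bar q_i>0$ and $q_i\le\bar q_i$ gives $p/\bar p\le(n-1)/(n-1-\epsilon)$. This tends to $1$ as $\epsilon\to0$.*

### C. The payment ratio

One might hope that nearly flat bids at least keep the expected payment low. The next theorem rules this out for formats without capacity limits.

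**Theorem 4** *Let $n\ge\beta+2$, and suppose that every bid in $\mathcal L$ is finite-valued. Then $\Gamma_n(\mathcal L)\ge\mu=\Gamma_n(\mathcal F)$. If $\alpha=0$, the lower bound holds even when only markets with commonly known costs and uninformative signals are counted.*

*Proof:* In view of Theorem 2, it suffices to prove the lower bound. Suppose that $K:=\Gamma_n(\mathcal L)<\mu$. Choose $\theta\in(0,\beta)$ with $K<(n-1)/(n-1-\theta)$, and let $H=2n^2/\theta$.

*Step 1: every $P\in\mathcal L$ satisfies*

$$P(y)\le H(y/x)^\theta P(x),\qquad 0<x<y. \tag{14}$$

Suppose that (14) fails at some $x<y$. Let $\Phi(q)=q^\theta/(1-q/(2y))$. Since $P(2y)$ is finite, $P/\Phi$ tends to zero at $2y$. It therefore attains its maximum $\kappa$ over $[x,2y)$ at some $q^*$, and $\kappa\ge P(y)/(2y^\theta)>0$. Put $p=P(q^*)$, $w=q^*/(2y)$ and

$$\psi(t)=\frac{(1-w)t^\theta}{1-wt},\qquad\gamma=\theta+\frac w{1-w}.$$

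Let $m$ be the least integer with $m\ge n$ and $m>\gamma+1$. Take $m$ equal shares, so that every $\ell_i$ equals $\ell=\gamma/(m-1)<1$. We claim that

$$\ell\ge\frac\theta{n-1},\qquad m\le\frac n{1-w}. \tag{15}$$

Both inequalities are clear if $m=n$. Otherwise $m\le\gamma+2$. Since $\theta\le n-2$, we then have $\ell\ge\frac{m-2}{m-1}\ge\frac\theta{n-1}$ and $m\le\theta+1+\frac1{1-w}\le\frac n{1-w}$.

Let $\bar t=m/(m-1)$. Since $m-1>w/(1-w)$, we have $\bar t<1/w$. Hence

$$h_i(t)=\theta\,\frac{\bar t-t}{t}+\frac{\bar t-t}{1/w-t}$$

is nonincreasing on $(0,\bar t]$. Condition (12) holds for $tq^*\ge x$ by the choice of $q^*$. By (15), $p\ge\kappa x^\theta/(1-w)\ge\kappa x^\theta m/n$. For $tq^*<x$, the failure of (14) therefore gives

$$P(tq^*)\le P(x)<\frac{2\kappa x^\theta}{H}\le\frac{\theta p}{nm}\le\frac{p\ell}{m}.$$

Lemma 4 now gives an equilibrium of a one-state market with $m\ge n$ identical customers. Its payment ratio is $1/(1-\ell)>K$, a contradiction. This proves (14).

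*Step 2: bids that satisfy (14) fail in a two-state market.* Let $\epsilon=(\beta-\theta)/2$ and $\nu=\beta-\epsilon>\theta$, and let $R$ be large. The deficit is $1$ in state $0$ and $R$ in state $1$. The probabilities are proportional to $1$ and $R^{-1-\nu}$.

There are two groups of $n$ identical customers, so the market belongs to $\mathcal M_n$. Group A has marginal cost $q^\beta$ and no information. For group B we use one of two specifications:

- (i) The customers observe the state. Their marginal cost is $R^\epsilon q^\beta$ in state $0$ and $R^{-\epsilon}q^\beta$ in state $1$.
- (ii) If $\alpha=0$, the customers have no information. Their marginal cost is $R^{-\epsilon}\big(\frac{R+q}2\big)^\beta$ in both states.

In either case $\bar p_0\le1$ and $\bar p_1\le R^\nu$.

Take an equilibrium and draw a bid for every customer and signal. Let $p_k$ and $C_k^*$ be the resulting price and total cost in state $k$, and put

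$$X=p_0+C_0^*+R^{-1-\nu}(Rp_1+C_1^*).$$

The expected cost is at most the expected payment, so $\mathbb E X\le4K$. Thus $X\le8K$ with probability at least $1/2$. On this event and for large $R$, each customer of group B sheds at most $1/(2n)$ in state $0$, and each customer of group A sheds at most $R/(2n)$ in state $1$. Otherwise that customer's cost alone would make $X$ exceed $8K$.

On this event, some customer of group A sheds at least $1/(2n)$ in state $0$. Its bid satisfies $P(1/(4n))\le8K$, and (14) gives

$$p_1\le P(R)\le8KH(4nR)^\theta.$$

Likewise, some customer $j$ of group B sheds at least $R/(2n)$ in state $1$. Its bid in that state satisfies $P_j(R/(4n))\le p_1$. By (14) again,

$$P_j(R)\le DR^\theta, \tag{16}$$

where $D$ does not depend on $R$. Hence there is a fixed customer $j$ that, with probability at least $1/(2n)$, uses a bid satisfying (16) and sheds at least $R/(2n)$ in state $1$.

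Let this customer abstain whenever the bid drawn for its signal in state $1$ satisfies (16). Such a bid keeps the price at or below $DR^\theta$. Under (i), conditional on state $1$, the customer gives up revenue of at most $DR^{1+\theta}$. It saves an expected cost of at least $C_j(R/(2n))/(2n)$, which is a constant multiple of $R^{1+\nu}$. Under (ii), $DR^\theta<c_j(0)=2^{-\beta}R^\nu$ for large $R$, so such a bid loses money whenever it sheds load. In both cases the deviation is profitable for large $R$, a contradiction. ■

## V. Efficiency Loss of Formats with a Finite Price Ratio

Linear bidding has an unbounded efficiency loss $C^*/\bar C$ when one customer is much cheaper than the others [1, Section V]. We show that this extends to a wide class of formats. Call $\mathcal L$ *divisible* if $P\in\mathcal L$ and $0<t\le1$ imply $P(\cdot/t)\in\mathcal L$. In words, a customer may offer any fraction of an admissible supply function. Every format $\mathcal F_{\alpha,\beta}$ is divisible.

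**Theorem 5** *Let $\mathcal L$ be divisible, with $\Pi_n(\mathcal L)<\infty$ for some $n$. Consider pure equilibria of one-state markets.*

1) *Without a restriction on market shares, the efficiency loss of $\mathcal L$ is unbounded.*
2) *Fix $\sigma\in(0,1)$, and consider the markets in which every competitive share is below $\sigma$. The supremum of the efficiency loss of $\mathcal L$ is at least the loss at any equilibrium of $\mathcal F_{\beta,\beta}$ in such a market at which all customers shed a positive load.*

*Proof:* By divisibility, all the bids in Lemma 4 belong to $\mathcal L$. We apply Lemma 6 with $\theta=\beta$.

For part 1), take $m>\beta+2$ customers with marginal costs $a_iq^\beta$. Let $s_1$ increase to $1/(1+\beta)$, keep the other shares equal, and let $\gamma\to\beta$. Then $\ell_1\to1$, while $s_2$ and $1-\ell_2$ stay bounded away from zero. The equilibrium cost is at least $pd\,s_2(1-\ell_2)/(1+\beta)$. Customer 1 alone could cover the deficit at the cost $pd\,(1-\ell_1)s_1^{-\beta}/(1+\beta)$. The ratio of these two costs diverges.

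For part 2), take such an equilibrium of $\mathcal F_{\beta,\beta}$, with shares $s_i$. Customer $i$ can choose any $x\in(0,d)$ at the price $p\big(\frac{d-x}{d-q_i}\big)^\beta$. Its first-order condition is

$$c_i(q_i)=p\Big(1-\frac{\beta s_i}{1-s_i}\Big).$$

In particular $\hat s<1/(1+\beta)$, so Lemma 6 applies to these shares. Change the units of quantity and money to match the deficit and the price in Lemma 4. Then multiply $c_i$ by

$$\frac{1-\gamma s_i/(1-s_i)}{1-\beta s_i/(1-s_i)}.$$

In the resulting market, $\mathcal L$ has an equilibrium with the same shares. The multipliers tend to $1$ as $\gamma\to\beta$. By strict convexity, the competitive shares and the efficiency loss converge to those of the original market. ■

Thus, among divisible formats, a finite price guarantee under uncertainty always comes with the dependence on market shares found in [1].

## VI. A Special Case with Quadratic Costs

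Let $\alpha=\beta=1$, so that $C_i(q)=\frac12a_iq^2$. The format $\mathcal F_{1,1}$ consists of the supply functions $q=b_ip$ with $b_i>0$, and abstention corresponds to $b_i=0$. This is the mechanism of [1].

**Corollary 1** *Let $n\ge3$. Suppose that costs are quadratic, with possibly private and correlated coefficients.*

1) *Under linear bidding, every market in $\mathcal M_n$ has an equilibrium, and every equilibrium satisfies almost surely*
$$1\le\frac p{\bar p}\le\frac{n-1}{n-2},\qquad\frac{C^*}{\bar C}\le1+\frac2{(n-1)(n-2)}.$$
2) *No format has a smaller price ratio than linear bidding, and no finite-valued format has a smaller payment ratio.*

*Proof:* Apply Theorems 1–4 with $\mu=(n-1)/(n-2)$. In (10), use $1-\mu^{-2}\le2/(n-1)$. ■

For quadratic costs, then, no additional bid parameters can improve the worst-case price.

The situation changes when costs have a linear term, as in the numerical studies of [1]. Consider market (ii) in the proof of Theorem 4 with $\beta=1$ and $\epsilon=\nu=1/2$. All its marginal costs are affine. Linear bids give each customer the same share in both states, and one of the two groups has at least half of the total. Hence

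$$C_0^*+R^{-3/2}C_1^*\ge\frac{\sqrt R}{8n},$$

while the competitive payment with the same weights is at most $2$. So linear bidding has no finite guarantee for these costs, even when all market shares are small. The remedy is to accept the larger format $\mathcal F_{0,1}$, in which $P(q)/q$ need only be nonincreasing. By Theorems 1–3, this restores the factor $(n-1)/(n-2)$ for both price and cost, and that factor is optimal for the price.

## VII. Conclusion

We have determined the best worst-case price that a bid format can guarantee in a uniform-price demand response market, given bounds on cost elasticity and market shares. An optimal format imposes on bids the elasticity bounds that the costs satisfy. For quadratic costs, this is linear supply function bidding.

Several questions remain. Our lower bounds concern the worst equilibrium and use deficits whose ratio is arbitrarily large, so a narrow range of deficits may allow a better format. We have not determined the optimal efficiency loss under uncertainty, or the optimal payment ratio when bids can have capacity limits. Mixed equilibria with unbounded prices and network constraints are also outside our analysis.

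## Appendix

Here we prove Theorem 2. We use the following theorem of Simon and Zame [20]. Suppose that finitely many players have compact metric strategy spaces, and that the payoff correspondence is bounded and upper hemicontinuous, with nonempty, convex and compact values. Then some Borel selection from the correspondence defines a game that has a mixed Nash equilibrium. As in [21], we then show that the selection does not matter.

Let the players be the pairs $a$ consisting of a customer and one of its signals. If player $a$ has marginal cost $c$, give it the strategy space

$$\mathcal B_a=\{P\in\mathcal F:\ c\le P\le\mu c\},$$

with locally uniform convergence on $(0,\infty)$. By (3), $t\mapsto\ln P(e^t)$ is $\beta$-Lipschitz. The Arzelà–Ascoli theorem shows that $\mathcal B_a$ is compact and metrizable.

A choice of one clearing outcome in each state gives a payoff vector. Its entry for player $a$ is the probability-weighted sum of net revenues over the states in which that signal occurs. Let the payoff correspondence be the convex hull of all these vectors. The inequalities in (2) are equivalent to $P_i(x)\le p$ for $0<x<q_i$ and $p\le P_i(x)$ for $x>q_i$. These conditions pass to limits, and prices are bounded. Hence the correspondence satisfies the hypotheses above. Let $v$ be the selection and $\rho$ the equilibrium that the theorem provides.

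Let $\hat u_a$ be player $a$'s largest payoff over all choices of clearing outcomes, so that $v_a\le\hat u_a$. For $Q\in\mathcal B_a$, the bids $Q^k$ of Lemma 3 also belong to $\mathcal B_a$. That lemma and bounded convergence give

$$\mathbb E\,\hat u_a(Q,\rho_{-a})=\lim_{k\to\infty}\mathbb E\,v_a(Q^k,\rho_{-a})\le\mathbb E\,v_a(\rho). \tag{17}$$

Integrating over $Q$ with respect to $\rho_a$ shows that $v_a=\hat u_a$ almost surely, for every $a$.

The vector $v$ is a convex combination of payoff vectors that are each at most $\hat u$. So, almost surely, one choice of clearing outcomes attains $\hat u_a$ for all players at once. By Lemma 3, it gives every customer its largest clearing quantity in every state. All clearing allocations sum to $d$, so the allocation is almost surely unique. The profile $\rho$ therefore yields the payoffs $\mathbb E\,v_a(\rho)$ under the utility company's actual tie-breaking rule.

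Finally, let player $a$ deviate to any bid $P\in\mathcal F$, or abstain. Its rivals bid at most $\mu c_j$, so Lemma 1 and (4) give

$$\phi(d/n)\le\mu\bar p\le\mu c(d/n).$$

Thus (8) holds with $\lambda=\mu$. By Lemma 2, the deviation earns at most $\mathbb E\,\hat u_a(Q,\rho_{-a})$, where $Q\in\mathcal B_a$ is the clipped bid (7). By (17), the deviation is not profitable. Prices under $\rho$ are bounded, so $\rho$ is an equilibrium. The bound on the two ratios follows from Theorem 1. ■

## References

[1] N. Li, L. Chen, and M. A. Dahleh. Demand response using linear supply function bidding. *IEEE Transactions on Smart Grid*, 6(4):1827–1838, 2015.

[2] P. D. Klemperer and M. A. Meyer. Supply function equilibria in oligopoly under uncertainty. *Econometrica*, 57(6):1243–1277, 1989.

[3] R. J. Green and D. M. Newbery. Competition in the British electricity spot market. *Journal of Political Economy*, 100(5):929–953, 1992.

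[4] R. Wilson. Auctions of shares. *Quarterly Journal of Economics*, 93(4):675–689, 1979.

[5] R. Johari and J. N. Tsitsiklis. Parameterized supply function bidding: Equilibrium and efficiency. *Operations Research*, 59(5):1079–1089, 2011.

[6] Y. Xu, N. Li, and S. H. Low. Demand response with capacity constrained supply function bidding. *IEEE Transactions on Power Systems*, 31(2):1377–1394, 2016.

[7] W. Lin and E. Bitar. A structural characterization of market power in electric power networks. arXiv:1709.09302.

[8] Y. Xiao, C. Bandi, and E. Wei. Supply function equilibrium in networked electricity markets. arXiv:2308.11420.

[9] J. R. Correa, N. Figueroa, R. Lederman, and N. E. Stier-Moses. Pricing with markups in industries with increasing marginal costs. *Mathematical Programming*, 146:143–184, 2014.

[10] R. Johari and J. N. Tsitsiklis. Efficiency of scalar-parameterized mechanisms. *Operations Research*, 57(4):823–839, 2009.

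[11] X. Vives. Strategic supply function competition with private information. *Econometrica*, 79(6):1919–1966, 2011.

[12] D. Bergemann, T. Heumann, and S. Morris. Information, market power, and price volatility. *RAND Journal of Economics*, 52(1):125–150, 2021.

[13] T. Roughgarden, V. Syrgkanis, and É. Tardos. The price of anarchy in auctions. *Journal of Artificial Intelligence Research*, 59:59–101, 2017.

[14] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis. The price of anarchy in large games. In *ACM Symposium on Theory of Computing*, 2016.

[15] M. LiCalzi and A. Pavan. Tilting the supply schedule to enhance competition in uniform-price auctions. *European Economic Review*, 49:227–250, 2005.

[16] I. Kremer and K. G. Nyborg. Underpricing and market power in uniform price auctions. *Review of Financial Studies*, 17(3):849–877, 2004.

[17] P. Holmberg. Pro-competitive rationing in multi-unit auctions. IFN Working Paper 1037, 2014.

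[18] P. Milgrom. Simplified mechanisms with an application to sponsored-search auctions. *Games and Economic Behavior*, 70(1):62–70, 2010.

[19] P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58(6):1255–1277, 1990.

[20] L. K. Simon and W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica*, 58(4):861–872, 1990.

[21] M. O. Jackson and J. M. Swinkels. Existence of equilibrium in single and double private value auctions. *Econometrica*, 73(1):93–139, 2005.
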